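# A Direct Proof of the Single Edge Replacement Theorem for Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Tian, obtained independently by Zhang and Spirtes, determines when a directed edge and a bi-directed edge can be exchanged in a maximal ancestral graph (MAG) without changing its Markov equivalence class. Their proofs depend on a characterization of maximality and on a general criterion for Markov equivalence. This paper gives a short proof from the definitions alone, by rerouting an m-connecting path around one node.

## 1 Introduction

Maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002] describe the conditional independences that remain when some variables of a directed acyclic graph (DAG) are hidden. MAGs that describe the same independences are called *Markov equivalent*, and it is useful to know which local changes to a MAG stay within its equivalence class.

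For DAGs the answer is the covered edge reversal of [Chickering, 1995]. For MAGs without undirected edges, [Tian, 2005] showed that $X \to Y$ can be exchanged with $X \leftrightarrow Y$ exactly when the edge is *blanketed*, and deduced a rule for reversing an edge. [Zhang and Spirtes, 2005] obtained the same rules and went on to show that such exchanges connect any two equivalent MAGs of this kind.

The simplest earlier argument we know for the exchange rule is the one given for Lemma 1 of [Zhang and Spirtes, 2005]. Like Tian's, it imports two theorems. The new graph is shown to be maximal through the characterization of maximality by inducing paths [Richardson and Spirtes, 2002]. It is then shown to be equivalent to the old graph through the criterion of [Spirtes and Richardson, 1996]. The analysis of m-connecting paths, which is the hard part, takes place inside those two theorems. Other equivalence criteria are now available [Zhao *et al.*, 2005, Ali *et al.*, 2009, Hu and Evans, 2020, Wienöbst *et al.*, 2022, Meek and Sadeghi, 2026], but each is again a substantial theorem about arbitrary pairs of graphs.

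In this paper we prove the exchange and reversal rules in full, with no equivalence criterion, no inducing paths, and no other imported result. We show that a path that is m-connecting in only one of the two graphs can be rerouted through $Y$, using at most two new edges, to become m-connecting in both. This gives equivalence directly. Maximality then needs no separate argument, since the graphs have the same adjacencies and the same separations.

Several ingredients come from earlier work. The rerouting step adapts Lemma 1 of [Tian, 2005] and the corresponding step of [Zhang and Spirtes, 2005], which are used there to shorten inducing paths. Our contribution is to extend that step to arbitrary paths and to show that it then proves the equivalence itself. The checks that the new graph is ancestral, and the reduction of a reversal to two exchanges, follow Tian. For necessity we use the standard argument about discriminating paths (see [Ali *et al.*, 2009, Section 3.4]).

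Section 2 explains the idea informally, and Section 3 fixes the terminology. Section 4 states the theorems, whose complete proofs are in the Appendix.

## 2 Paths Affected by an Edge Replacement

Replacing $X \to Y$ by $X \leftrightarrow Y$ can affect a path in two ways. If the path uses the edge, $X$ may turn into a collider. If it does not, a collider on it may lose a descendant in the conditioning set. When the parents of $X$ are also parents of $Y$, the only node that can lose a descendant is $X$. In both cases, therefore, it is enough to remove $X$ from the path.

For example, take the graph with edges $A \to X \leftarrow B$, $A \to Y \leftarrow B$, and $X \to Y$, and condition on $Y$. The path $A \to X \leftarrow B$ is m-connecting before the replacement but not after it. Redirecting each of its halves to $Y$ gives $A \to Y \leftarrow B$, which is m-connecting in both graphs. The general proof does the same thing, except that a half may have to turn off toward $Y$ some steps before it reaches $X$.

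## 3 Notation and Definitions

As in [Tian, 2005], graphs have only directed and bi-directed edges, with no loops and at most one edge joining two nodes. We call $W$ a *parent* of $V$ if $W \to V$ and a *spouse* of $V$ if $W \leftrightarrow V$. In either case the edge is *into* $V$, written $W \mathbin{*\!\!\to} V$. The sets of parents and spouses of $V$ are $Pa(V)$ and $Sp(V)$. When $W = V$ or $W \to \cdots \to V$, we call $W$ an *ancestor* of $V$ and $V$ a *descendant* of $W$.

A path has no repeated nodes, and $p(W,V)$ denotes the part of a path $p$ from $W$ to $V$. An internal node of $p$ is a *collider* on $p$ if both of its edges on $p$ are into it, and a *non-collider* otherwise.

**Definition 1 (ancestral graph)** *A graph is* ancestral *if it has no edge $W \mathbin{*\!\!\to} V$ such that $V$ is an ancestor of $W$.*

**Definition 2 (m-separation)** *Let $p$ be a path between $A$ and $B$, and let $S$ be a set of nodes containing neither of them. An internal node is* open *on $p$ if it is a non-collider outside $S$ or a collider with a descendant in $S$. The path is* m-connecting *given $S$ if all its internal nodes are open. The set $S$* m-separates *$A$ and $B$ if no path between them is m-connecting given $S$.*

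**Definition 3 (Markov equivalent)** *Two graphs on the same nodes are* Markov equivalent *if every pair of nodes is m-separated by the same sets in both.*

Separation of two sets of nodes is defined pair by pair, so Markov equivalent graphs agree on that as well.

**Definition 4 (MAG)** *A graph is* maximal *if each pair of non-adjacent nodes is m-separated by some set. A* MAG *is a graph that is both ancestral and maximal.*

**Definition 5 (discriminating path)** *A path $(W, V_1, \ldots, V_m, X, Y)$ with $m \ge 1$ is* discriminating *for $X$ if $W$ is not adjacent to $Y$ and each $V_i$ is both a collider on the path and a parent of $Y$.*

## 4 Single Edge Replacement

**Definition 6 (blanketed edge)** *Consider the following conditions on an edge $X \mathbin{*\!\!\to} Y$.*

- **(B1)** *No directed path of two or more edges leads from $X$ to $Y$.*
- **(B2)** $Pa(X) \subseteq Pa(Y)$.
- **(B3)** *Every spouse $Z \ne Y$ of $X$ is a spouse or a parent of $Y$. If it is a parent of $Y$, no discriminating path for $X$ contains the subpath $(Z,X,Y)$.*

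*An edge $X \to Y$ is* blanketed *if it satisfies all three. An edge $X \leftrightarrow Y$ is* blanketed against $X$ *if it satisfies (B2) and (B3).*[^1]

[^1]: Definition 7 of [Tian, 2005] words the third condition for the directed edge. Writing $Z \neq Y$ and $(Z,X,Y)$ makes explicit how it is applied there to the bi-directed edge.

The main result is Theorem 3 of [Tian, 2005].

**Theorem 1** *Let $G$ and $H$ be graphs that agree except for one edge, which is $X \to Y$ in $G$ and $X \leftrightarrow Y$ in $H$.*

1. *If $G$ and $H$ are Markov equivalent MAGs, the edge is blanketed in $G$ and blanketed against $X$ in $H$.*
2. *If $G$ is a MAG in which the edge is blanketed, $H$ is a MAG Markov equivalent to $G$.*
3. *If $H$ is a MAG in which the edge is blanketed against $X$, $G$ is a MAG Markov equivalent to $H$.*

Our proof of parts 2 and 3 uses maximality only in its last sentence. Those parts therefore remain true with "ancestral graph" in place of "MAG" throughout.

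**Definition 7 (screened edge)** *We call $X \to Y$* screened *when $Pa(Y) \setminus \{X\} = Pa(X)$ and $Sp(Y) = Sp(X)$.*

The reversal rule, Theorem 4 of [Tian, 2005], also needs no imported result.

**Theorem 2** *Reversing an edge $X \to Y$ of a MAG produces a Markov equivalent MAG if and only if the edge is screened.*

## 5 Conclusion

The rules for exchanging and reversing an edge of a MAG follow from the definition of m-separation by one rerouting step. The proof is constructive: from an m-connecting path in either graph it produces one in the other. It also shows that a blanketed exchange preserves the separations of any ancestral graph without undirected edges, whether or not that graph is maximal.

## Appendix

Throughout, $G$ and $H$ are as in Theorem 1, and $e$ is the edge between $X$ and $Y$. The two graphs have the same paths, viewed as sequences of nodes. They differ only in that $e$ has an arrowhead at $X$ in $H$.

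A discriminating path excluded by (B3) cannot end in $(Y,X,Z)$, since that would require $Y \to Z$. So it ends in $(Z,X,Y)$, and the type of $e$ has no bearing on whether it is discriminating. Hence (B2) and (B3) hold in $G$ exactly when they hold in $H$, and we need not name the graph.

We use two observations, the first of which is Lemma 2.2 of [Ali *et al.*, 2009].

**(O1)** *Suppose that $W \mathbin{*\!\!\to} V \to Y$ in an ancestral graph and that $W$ is adjacent to $Y$. Then either $W \to Y$, or both $W \leftrightarrow Y$ and $W \leftrightarrow V$.*

Indeed, $Y \to W$ would make $V$ an ancestor of $W$. If $W \leftrightarrow Y$, then $W$ is not an ancestor of $Y$, which rules out $W \to V$.

**(O2)** *Under (B2), each node other than $X$ has the same descendants in $G$ and in $H$.*

Indeed, the directed paths of $H$ are those of $G$ that avoid $e$. A directed path of $G$ that uses $e$ and does not start at $X$ contains some $Z \to X \to Y$, which can be replaced by $Z \to Y$.

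Call a path
$$W \mathbin{*\!\!\to} V_1 \leftrightarrow \cdots \leftrightarrow V_k = X \qquad (k \ge 1) \tag{1}$$
a *witness* if it avoids $Y$, each $V_i$ is a parent of $Y$ in $G$, and $W$ is not adjacent to $Y$.

**Lemma 1** *If $G$ is ancestral, then (B2) and (B3) hold if and only if there is no witness.*

**Proof:** There is no witness with $k=1$ exactly when all parents and spouses of $X$ in $G$ are adjacent to $Y$. By (O1) with $V = X$, this is equivalent to (B2) together with the first sentence of (B3). The witnesses with $k \ge 2$, extended by $e$, are exactly the paths excluded by the second sentence of (B3). □

**Lemma 2** *Suppose that $G$ is ancestral and there is no witness. Let $p$ be a path in $G$ from $A$ to $X$ that avoids $Y$ and ends with an edge into $X$. Then there is an edge $W \mathbin{*\!\!\to} Y$, with $W \ne X$ on $p$, such that $W$ is a collider on the path formed by $p(A,W)$ and this edge if and only if it is a collider on $p$.*

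**Proof:** Let $W$ be the last node before $X$ that is not both a collider on $p$ and a parent of $Y$. It exists because the endpoint $A$ is not a collider. Then $p(W,X)$ has the form (1), with every $V_i$ a parent of $Y$. As this is not a witness, $W$ is adjacent to $Y$. Apply (O1) with $V = V_1$. If $W \to Y$, then $W$ is not a collider on the new path, and by its choice it is not one on $p$. Otherwise $W \leftrightarrow Y$ takes the place of $W \leftrightarrow V_1$, and the arrowheads at $W$ are unchanged. □

**Lemma 3** *If $G$ and $H$ are ancestral and (B2) and (B3) hold, then $G$ and $H$ are Markov equivalent.*

**Proof:** Fix $A$, $B$, and $S$, and let $p$ be a path between $A$ and $B$ that is m-connecting given $S$ in exactly one of the graphs. It suffices to find a path $q$ between $A$ and $B$ that is m-connecting in both.

By (O2), whether a node other than $X$ is open on a path does not depend on the graph. So $X$ is internal on $p$ and open in exactly one graph, and all other internal nodes are open in both. In particular $p$ has no edge $X \to Z$ with $Z \ne Y$, which would make $X$ a non-collider in both graphs.

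Each of the halves $p(A,X)$ and $p(B,X)$ therefore either contains $Y$, or avoids $Y$ and ends with an edge into $X$. In the first case cut it off at $Y$. In the second case reroute it to $Y$ by Lemma 2, which applies by Lemma 1. The two resulting paths avoid $X$ and meet only at $Y$, so they join to form a path $q$ between $A$ and $B$.

Every internal node of $q$ other than $Y$ has the same collider status as on $p$, and so is open. It remains to check $Y$ when it is internal on $q$.

- *$Y$ is a non-collider on $q$.* The new edges are into $Y$, so an edge of $q$ directed out of $Y$ comes from $p$. Thus $Y$ is a non-collider on $p$, and $Y \notin S$.
- *$Y$ is a collider on $q$, and $p$ contains $e$.* The other edge of $p$ at $Y$ is kept in $q$, so it is into $Y$, as is $e$. Thus $Y$ is a collider on $p$ and has a descendant in $S$.
- *$Y$ is a collider on $q$, and $p$ does not contain $e$.* Then $X$ is a collider on $p$ in both graphs. Since it is open in only one, some directed path from $X$ to $S$ in $G$ uses $e$. Thus $Y$ has a descendant in $S$.

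In each case $Y$ is open. As $q$ avoids $X$, it is m-connecting in both graphs. □

**Theorem 1** *With $G$, $H$, and $e$ as above:*

1. *If $G$ and $H$ are Markov equivalent MAGs, $e$ is blanketed in $G$ and blanketed against $X$ in $H$.*
2. *If $G$ is a MAG in which $e$ is blanketed, $H$ is a MAG Markov equivalent to $G$.*
3. *If $H$ is a MAG in which $e$ is blanketed against $X$, $G$ is a MAG Markov equivalent to $H$.*

**Proof:**

*Part 1.* Since $H$ is ancestral, (B1) holds in $G$. By Lemma 1 it remains to exclude a witness (1). Given one, let $S$ m-separate the non-adjacent nodes $W$ and $Y$ in $G$, and hence also in $H$. If every $V_i$ lies in $S$, then
$$W \mathbin{*\!\!\to} V_1 \leftrightarrow \cdots \leftrightarrow V_k \leftrightarrow Y$$
is m-connecting in $H$. Otherwise, for the least $j$ with $V_j \notin S$,
$$W \mathbin{*\!\!\to} V_1 \leftrightarrow \cdots \leftrightarrow V_j \to Y$$
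is m-connecting in $G$. Either case contradicts the choice of $S$.

*Parts 2 and 3.* We first check that the new graph is ancestral. In part 2, passing to $H$ creates no directed path. The only new arrowhead is that of $e$ at $X$, and by (B1) $X$ is not an ancestor of $Y$ in $H$. So $H$ is ancestral.

In part 3, suppose that $G$ has an edge $W \mathbin{*\!\!\to} V$ and a directed path from $V$ to $W$. That edge is also into $V$ in $H$, so $V$ is not an ancestor of $W$ in $H$. Hence $V = X$ by (O2), and the directed path starts with $e$. The rest of it makes $Y$ an ancestor of $W$ in $H$. But $W \ne Y$, since $e$ is not into $X$ in $G$, so (B2) and (B3) give $W \mathbin{*\!\!\to} Y$. This is impossible in the ancestral graph $H$. So $G$ is ancestral.

In both parts Lemma 3 now shows that $G$ and $H$ are Markov equivalent. They also have the same adjacencies, so the maximality of one gives that of the other. □

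**Theorem 2** *Let $G$ be a MAG, and let $G'$ be obtained by reversing its edge $X \to Y$. Then $G'$ is a MAG Markov equivalent to $G$ exactly when the edge is screened in $G$.*

**Proof:**

**(only if)** Let $Z \notin \{X,Y\}$, and suppose that $Z \mathbin{*\!\!\to} X$. Given any $S$ containing neither $Z$ nor $Y$, the path $(Z,X,Y)$ is m-connecting in $G$ if $X \notin S$ and in $G'$ if $X \in S$. By equivalence and maximality, $Z$ is adjacent to $Y$. Then (O1) in $G$ gives $Z \mathbin{*\!\!\to} Y$, with $Z \to Y$ whenever $Z \to X$. Exchanging the roles of $(G,X)$ and $(G',Y)$ gives the converses of both implications. So, apart from each other, $X$ and $Y$ have the same parents and the same spouses.

**(if)** Conditions (B2) and (B3) are immediate. A path violating (B1) would end in $Z \to Y$ for a descendant $Z \ne X$ of $X$. This $Z$ would also be a parent of $X$, which is impossible in an ancestral graph. So the edge is blanketed, and by part 2 of Theorem 1, $H$ is a MAG equivalent to $G$. In $H$ the nodes $X$ and $Y$ have the same parents and, apart from each other, the same spouses. Thus $e$ is blanketed against $Y$ in $H$. Part 3, with $X$ and $Y$ exchanged, shows that $G'$ is a MAG equivalent to $H$, and hence to $G$. □
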